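\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cG}{\mathcal G}
\newcommand{\cS}{\mathcal S}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cF}{\mathcal F}
\newcommand{\cV}{\mathcal V}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\DT}{D_T}
\newcommand{\ee}{\mathfrak e}
\DeclareMathOperator{\Lip}{Lip}
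\DeclareMathOperator{\err}{err}
\DeclareMathOperator*{\avg}{avg}

\title[Feature complexity of stochastic heat equations]{Exponential feature complexity of stochastic heat equations and applications to operator learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study how many features of the noise are needed to approximate the solution operator of a semilinear stochastic heat equation in dimension $d\ge2$. The features and their coefficients are arbitrary, and the forcing is any Gaussian distribution with continuous heat convolution in the usual H\"older--Besov scale and a polynomially nondegenerate covariance. For each Lipschitz nonlinearity $F$ that is not affine on the range of the initial data, the exponent in the feature count $\exp(\varepsilon^{-\ee})$ satisfies $c/s\le\ee\le d/s$, where $s$ is the local H\"older regularity of $F$. Thus the exponential curse is absent exactly when $F$ is $C^\infty$. If $F$ is only known to lie in the unit ball of $C^k$, the exponent is of order $k^{-2}$. The lower bounds apply to Wiener chaos expansions, tensor-product operator networks, random features, and kernel methods. As an application, we obtain exponential gaps between these methods and deep networks in size, and between kernel methods and a nonlinear estimator in the number of training samples.
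\end{abstract}
\maketitle

\section{Introduction}

Many surrogates for stochastic partial differential equations (SPDEs) compute a list of features of the noise and combine them linearly, with coefficients that carry the remaining data of the problem. The features may be Hermite polynomials, iterated integrals, kernel sections, or the outputs of a neural network. Universal approximation theorems show that sufficiently long lists work. This paper asks how long the list must be when the features are chosen in the best possible way.

We consider the equation
\begin{equation}\label{eq:she}
\begin{cases}
 \partial_tu-\Delta u=F(u)+\eta,&(t,x)\in(0,T]\times\T^d,\\
 u(0,x)=u_0(x),&x\in\T^d,
\end{cases}
\end{equation}
in the setting of Du, Feng, and Wang \cite{DFW}. Here $d\ge2$, $F$ is globally Lipschitz, $\eta$ is a Gaussian random distribution, and $u_0$ ranges over a ball $\cG_0$ of Lipschitz functions. We write $\cS_F(u_0,\eta)$ for the solution and study approximations
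\begin{equation}\label{eq:intro-form}
 \cS_F(u_0,\eta)(z)\approx\sum_{j=1}^n a_j(u_0,F,z)\,\Phi_j(\eta,z),
 \qquad z=(t,x).
\end{equation}
No regularity or computability is required of $a_j$ or $\Phi_j$.

The networks in \cite{DFW} emulate a sum of this form, built from a tensor-product partition of unity, with $n\le\exp(\varepsilon^{-C})$ terms at accuracy $\varepsilon$. Its authors observe that generic Lipschitz operators suffer from the curse of dimensionality. The operator $\cS_F$, however, is determined by one function of one variable, and both the heat flow and the noise have a regularizing effect. One could therefore hope that features adapted to the equation reduce $n$ to a power of $1/\varepsilon$.

Our main result shows that this fails for every nonlinearity of finite smoothness, under two nondegeneracy conditions. Let $\ee$ be the exponent in the optimal count $n\approx\exp(\varepsilon^{-\ee})$, made precise in Definition~\ref{def:complexity}, and set
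\[
 s(F):=\sup\{s>0:F\in C^s_{\rm loc}(\R)\}\in[1,\infty].
\]
Suppose that the covariance of $\eta$ has a polynomial lower bound and that $F$ is not affine on the range of the initial data. Theorem~\ref{thm:main} states that
\begin{equation}\label{eq:intro-main}
 \frac{c_*}{s(F)}\le\ee\le\frac d{s(F)},
\end{equation}
with $c_*>0$ independent of $F$. In particular, $\ee=0$ if and only if $F\in C^\infty$. This is a statement about each individual equation, and the features may depend on $F$. It applies, for instance, to the dissipative nonlinearity $F(u)=-\max\{u,0\}$ on an arbitrarily short time interval.

In operator learning the equation is usually unknown when the features are chosen. Theorem~\ref{thm:unknown} treats a fixed initial condition and a nonlinearity ranging over the unit ball of $C^k$, and gives
\begin{equation}\label{eq:intro-unknown}
 \frac{c_*}{k^2}\le\ee\le\frac1{k^2}.
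\end{equation}
Consequently, kernel estimators need exponentially many training samples, although $O(1/\varepsilon)$ samples suffice for a nonlinear estimator. Deep networks that process $u_0$ and $\eta$ jointly need only polynomially many parameters. We do not determine the exact value of $\ee$ in either problem, and our constant $c_*$ is small.

The main difficulty is that the operator is given, so we cannot design it to be hard. We locate the hard functions inside it. An approximation of $u$ yields an approximation of $F(u(z_*))$ at a fixed point $z_*$. After conditioning on all but a small independent part $\sigma\xi$ of the noise, we expect
\[
 u(z_*)\approx b+\sigma J(\xi),
\]
where $J$ is the derivative of $u(z_*)$ with respect to the forcing. Then $F(u(z_*))$ is close to a ridge function of $\xi$. The functional $J$ determines the potential $F'(u)$ with polynomial stability, so exponentially many initial conditions produce separated ridge directions. The high-frequency parts of these ridge functions are almost orthogonal. They are only polynomially small because $F$ has finite smoothness.

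A second difficulty is that a Lipschitz nonlinearity gives no pathwise rate for this linearization. Moreover, $u(z_*)$ could be as irregular a function of the noise as $F$ itself, and the two singularities could cancel. An averaging lemma resolves both problems. It shows that the noise gains a fixed power in the error caused by smoothing $F$, and it needs no Markov or martingale structure.

\subsection{Related literature}

The form \eqref{eq:intro-form} includes truncated Wiener chaos expansions with learned propagators \cite{NS,Shi} and the low-rank multiple-input network of \cite{JML}. When $F$ is unknown, it also includes random feature models \cite{NelsenStuart}, kernel methods \cite{BDHO}, and linear regression on the features of a regularity structure \cite{CGW}. It does not include models that pass such features, together with $u_0$, through a further deep network.

Super-algebraic lower bounds in operator learning are proved in \cite{LS,KLM} and, for Gaussian inputs, in \cite{AGM}. They concern the worst case over all Lipschitz or $C^k$ operators and leave open whether a given PDE is hard. The lower bounds we know for concrete PDE operators are algebraic. Examples are the bounds for linear reconstruction of discontinuous solutions in \cite{LMHM} and the bounds over classes of semilinear equations in \cite{Schaeffer}. On the positive side, emulation of Picard iteration gives efficient deep approximations of deterministic semilinear equations \cite{FTO,Schaeffer}. Proposition~\ref{prop:deep} adapts this known argument and is included only to exhibit the gap.

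Several ideas in the proofs have a history. Almost orthogonal ridge functions obstruct linear approximation in high dimension \cite{Barron,YS,KMS}; see also \cite{EW}. Bounding approximate rank by correlation with a matrix of small spectral norm is the method of \cite{Razborov,Sherstov} in communication complexity. Lemma~\ref{lem:averaging} is an instance of regularization by noise in the spirit of \cite{Davie,CG}. Our upper bounds use local Taylor expansions of a holomorphic solution map, as in \cite{CD}. The contribution here is to find the ridge structure, with quantitative control, in the solution operator of \eqref{eq:she} for an arbitrary nonlinearity of finite smoothness.

Section~\ref{sec:prelim} gives the assumptions and defines the feature complexity. Section~\ref{sec:tools} contains the averaging lemma and the other tools. Section~\ref{sec:results} proves \eqref{eq:intro-main} and \eqref{eq:intro-unknown}. Section~\ref{sec:applications} draws the consequences for networks and for learning from samples.

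\section{Preliminaries}\label{sec:prelim}

\subsection{Gaussian forcing and the solution map}

Let $d\ge2$, $\T^d=(\R/2\pi\Z)^d$, $\DT=[0,T]\times\T^d$, and $Y=C(\DT)$. H\"older spaces on $\DT$ refer to the Euclidean distance. We write $S(t)=e^{t\Delta}$ and $Kf(t)=\int_0^tS(t-t')f(t')\,dt'$.

Fix $\beta_0\in(-2,0)$. As in \cite{DFW}, $X_0$ is the closure of the smooth functions on $(\R/T\Z)\times\T^d$ in the parabolic Besov space $B^{\beta_0}_{\infty,\infty}$. Its norm is denoted by $\|\cdot\|$. Fix $\gamma\in(0,1/4]$ with $2\gamma<\beta_0+2$. The Schauder estimate \cite[Lemma~2.4]{DFW} and the standard heat kernel bounds give
\begin{equation}\label{eq:schauder}
 \|K\zeta\|_{C^\gamma}\le C\|\zeta\|,\quad K\zeta(0)=0\quad(\zeta\in X_0),
 \qquad \|Kf\|_{C^{1/2}}\le C\|f\|_\infty .
\end{equation}
The following assumption is in force throughout.

\begin{assumption}[Nondegenerate Gaussian forcing]\label{ass:noise}
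The forcing $\eta$ is a centered Gaussian Borel random variable in $X_0$, with Cameron--Martin space $\cH$. There is an integer $\ell\ge2$ such that every $h\in C_c^\infty((0,T)\times\T^d)$ belongs to $\cH$ and satisfies $\|h\|_\cH\le C\|h\|_{C^{\ell-2}}$.
\end{assumption}

The second condition holds whenever the real Fourier coefficients of $\eta$ are independent and their variances are bounded below by a power of the frequency. Examples are white-in-time noise with spatial covariance $(1-\Delta)^{-a}$, $a>d/2-1$, and function-valued space--time Mat\'ern fields of any finite order.

We use Fernique's theorem and the following standard facts \cite{Bogachev}. If $J$ is a continuous linear functional on $X_0$, then $J(\eta)$ has standard deviation
\[
 |J|:=\sup\{J(h):\|h\|_\cH\le1\}.
\]
If $\sum_{i\le N}\|h_i\|_\cH^2\le1$, then $\eta$ has the law of
\begin{equation}\label{eq:split}
 \eta^0+\sum_{i\le N}g_ih_i,
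\end{equation}
where the $g_i$ are independent standard normal variables, independent of the centered Gaussian variable $\eta^0$. Indeed, $I-\sum_ih_i\otimes h_i$ is a covariance on the span of the $h_i$.

For fixed $M,L_0>0$, let
\[
 \cG_0:=\{u_0\in C(\T^d):\|u_0\|_\infty\le M,\ \Lip u_0\le L_0\}.
\]
Put $\|F\|_{\Lip}=|F(0)|+\Lip F$. For $f\in Y$, let $\Psi_F(f)$ be the unique $u\in Y$ with $u=f+KF(u)$. The mild solution of \eqref{eq:she} with forcing $\zeta\in X_0$ is $\cS_F(u_0,\zeta)=\Psi_F(S(\cdot)u_0+K\zeta)$. If $\|F\|_{\Lip}\le L$, Gronwall's inequality and \eqref{eq:schauder} give
\begin{align}
 \|w-\Psi_F(f)\|_\infty&\le e^{LT}\|w-f-KF(w)\|_\infty,&&w\in Y,\label{eq:residual}\\
 \|\cS_F(u_0,\zeta)\|_{C^\gamma}&\le C(1+\|\zeta\|),&&u_0\in\cG_0.\label{eq:holder}
\end{align}
Constants $c,C>0$ may depend on $d,T,M,L_0,L,\gamma$, and the law of $\eta$.

\subsection{Feature complexity}

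A \emph{datum} is a pair $\theta=(u_0,F)$ with $u_0\in\cG_0$ and $F$ Lipschitz.

\begin{definition}[Feature complexity]\label{def:complexity}
Let $\cK$ be a set of data. An \emph{$n$-term approximation} on $\cK$ is a map
\[
 \Gamma(\theta,\zeta)(z)=\sum_{j=1}^na_j(\theta,z)\Phi_j(\zeta,z),
\]
where $\Phi_j:X_0\times\DT\to\R$ and $a_j(\theta,\cdot):\DT\to\R$ are Borel. For $R<\infty$, its error at $\theta=(u_0,F)$ is
\[
 \err_R(\theta):=\E\Big[\one_{\{\|\eta\|\le R\}}\|\cS_F(u_0,\eta)-\Gamma(\theta,\eta)\|_{L^1(\DT)}\Big].
\]
Let $n_R(\cK,\varepsilon)$ be the least $n\ge3$ for which $\sup_{\theta\in\cK}\err_R(\theta)\le\varepsilon$ can be achieved, and set
\[
 \ee(\cK):=\sup_{R<\infty}\ \limsup_{\varepsilon\downarrow0}\frac{\log\log n_R(\cK,\varepsilon)}{\log(1/\varepsilon)}.
\]
\end{definition}

This error is weaker than the $L^q(\Omega;Y)$ errors of \cite{DFW}, so our lower bounds apply to those as well. Our upper bounds hold uniformly in $z\in\DT$ and $\|\eta\|\le R$. The restriction to balls makes the behavior of $F$ at infinity irrelevant.

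\subsection{Smoothing the nonlinearity}

Fix an even $\chi\in C_c^\infty(\R)$ that is nonincreasing on $[0,\infty)$, equals one on $[-1,1]$, and vanishes outside $[-2,2]$. Define real Schwartz functions by $\widehat\varphi=\chi$ and $\widehat\psi=\chi(\cdot/2)-\chi$. Then $\widehat\psi\ge0$ is supported in $\{1\le|\tau|\le4\}$. Write $\varphi_\Lambda=\Lambda\varphi(\Lambda\cdot)$, and likewise for $\psi$. For a nonlinearity $G$ and $\Lambda\ge1$, set
\[
 G_\Lambda:=G*\varphi_\Lambda,\qquad
 \omega(G,\Lambda):=\|G-G_\Lambda\|_\infty+\Lambda^{-1}\Lip(G-G_\Lambda).
\]
We have $\omega(G,\Lambda)\le C\Lambda^{-1}\Lip G$, and $\omega(G,\Lambda)\le C_s\Lambda^{-s}\|G\|_{C^s}$ for $s>1$. Conversely, if $F$ is Lipschitz and $F*\psi_\lambda=O(\lambda^{-s})$ locally uniformly as $\lambda\to\infty$, then $s(F)\ge s$. These are the usual Littlewood--Paley descriptions of H\"older regularity \cite{Triebel}.

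The function $\varphi$ is entire, and $\varphi(\cdot+iy)$ and $\varphi'(\cdot+iy)$ are bounded in $L^1$ for $|y|\le1$. Hence $G_\Lambda$ is entire, and on the strip $|\operatorname{Im}w|\le1/\Lambda$,
\begin{equation}\label{eq:strip}
 |G_\Lambda|+\Lambda^{-1}|G_\Lambda'|\le C\|G\|_\infty,
 \qquad |G_\Lambda'|+\Lambda^{-1}|G_\Lambda''|\le C\Lip G .
\end{equation}

\begin{lemma}[Holomorphic extension]\label{lem:holo}
There is $c_0>0$, depending only on $L$ and $T$, with the following property. Let $\Lip G\le L$, $f\in Y$, and $\Lambda\ge1$. The map $(f_1,P)\mapsto\Psi_{(G+P)_\Lambda}(f+f_1)$ extends holomorphically to complex-valued bounded continuous $f_1,P$ with $\max\{\|f_1\|_\infty,\|P\|_\infty\}<c_0/\Lambda$. On this ball it stays within $1/\Lambda$ of $\Psi_{G_\Lambda}(f)$.
\end{lemma}

\begin{proof}
Put $u=\Psi_{G_\Lambda}(f)$, $w_0=0$, and
\[
 w_{j+1}=f_1+K\big[G_\Lambda(u+w_j)-G_\Lambda(u)+P_\Lambda(u+w_j)\big].
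\]
If $c_0$ is small, \eqref{eq:strip} and induction give $\|w_j(t)\|_\infty\le Cc_0\Lambda^{-1}e^{CLt}\le1/\Lambda$. On the strip, $G_\Lambda+P_\Lambda$ has Lipschitz constant at most $C$. Thus $\|w_{j+1}-w_j\|_\infty\le(CT)^j/j!$, and the holomorphic maps $u+w_j$ converge uniformly to the required extension.
\end{proof}

\section{Gaussian averaging and the linearized equation}\label{sec:tools}

Fix the observation point $z_*=(3T/4,0)$. Let $\phi_r\ge0$ be a standard even mollifier in space--time, with integral one and support in the ball of radius $r$.

\subsection{Averaging of the high frequencies}

By \eqref{eq:residual}, replacing $G$ by $G_\Lambda$ changes the solution by $O(\omega(G,\Lambda))$. The noise improves this by a power that does not depend on $G$. Set
\[
 \kappa:=\frac1{240(2d+3)(\ell+2)}.
\]

\begin{lemma}[Averaging]\label{lem:averaging}
Let $\|G\|_{\Lip}\le L$, $u_0\in\cG_0$, $\Lambda\ge1$, and $1\le q<\infty$. Then
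\[
 \|\cS_G(u_0,\eta)-\cS_{G_\Lambda}(u_0,\eta)\|_{L^q(\Omega;Y)}\le C_q\,\omega(G,\Lambda)\,\Lambda^{-40\kappa}.
\]
\end{lemma}

\begin{proof}
Write $u=\cS_G(u_0,\eta)$, $H=G-G_\Lambda$, and $\omega=\omega(G,\Lambda)$. By \eqref{eq:residual}, it suffices to estimate $\|KH(u)\|_\infty$, and we may assume that $\Lambda$ is large. Put
\[
 N=\lceil\Lambda^{1/(\ell+2)}\rceil,\qquad r=1/N,\qquad \sigma=r^{-1/2}\Lambda^{-1}.
\]
Fix $y=(t,x)$ with $r<t<T-r$, and let $y_i=(t,x+2\pi ie_1/N)$ for $1\le i\le N$. Choose smooth functions $0\le\vartheta_i\le1$, supported in the disjoint balls $B(y_i,r)$, with $\vartheta_i(y_i)=1$ and $\|\vartheta_i\|_{C^\ell}\le Cr^{-\ell}$. The functions $h_i=\sigma(\partial_t-\Delta)\vartheta_i$ satisfy $Kh_i=\sigma\vartheta_i$ and
\[
 \sum_i\|h_i\|_\cH^2\le C\Lambda^{-2}r^{-2\ell-2}\le1 .
\]
We may therefore realize $\eta$ as in \eqref{eq:split}. Let $u^0=\cS_G(u_0,\eta^0)$ and $\Sigma=\sigma\sum_ig_i\vartheta_i$. The function $\Sigma$ is supported in a time interval of length $2r$. Applying \eqref{eq:residual} to $w=u^0+\Sigma$ gives $\|u-u^0-\Sigma\|_\infty\le Cr\sigma\max_i|g_i|$. Since $\Lip H\le\Lambda\omega$,
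\begin{equation}\label{eq:freeze}
 \big|H(u(y_i))-H(u^0(y_i)+\sigma g_i)\big|\le C\omega r^{1/2}\max_j|g_j| .
\end{equation}

Let $\varpi$ be the density of $\sigma g_i$. Since $H*\varphi_{\Lambda/2}=0$,
\[
 \|H*\varpi\|_\infty\le\omega\|\varpi-\varpi*\varphi_{\Lambda/2}\|_{L^1}\le C\omega(\sigma\Lambda)^{-1}=C\omega r^{1/2}.
\]
Conditionally on $\eta^0$, the variables $H(u^0(y_i)+\sigma g_i)$ are thus independent, bounded by $\omega$, and have means $O(\omega r^{1/2})$. Let $w$ be a deterministic Borel function with $|w|\le1$. Hoeffding's inequality, \eqref{eq:freeze}, and $\|\max_j|g_j|\|_{L^q}\le C_q\sqrt{\log N}$ yield
\[
 \Big\|\frac1N\sum_iw(y_i)H(u(y_i))\Big\|_{L^q(\Omega)}\le C_q\omega r^{1/3}.
\]
We integrate in $y$. The omitted times contribute $O(\omega r)$, so
\begin{equation}\label{eq:tested}
 \Big\|\int_{\DT}wH(u)\Big\|_{L^q(\Omega)}\le C_q\omega r^{1/3}.
\end{equation}

Finally, partition $\DT$ into $O(\rho^{-d-1})$ boxes with sides comparable to $\rho=r^{1/(6d+9)}$. By \eqref{eq:schauder}, $KH(u)$ is within $C\omega\rho^{1/2}$ of its mean on each box. Each mean equals $\int wH(u)$ for a deterministic $w$ with $\|w\|_\infty\le C\rho^{-d-1}$. Summing \eqref{eq:tested} over the boxes gives
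\[
 \|KH(u)\|_{L^q(\Omega;Y)}\le C_q\omega\big(\rho^{1/2}+\rho^{-2d-2}r^{1/3}\big)\le C_q\omega\rho^{1/2}\le C_q\omega\Lambda^{-40\kappa}.\qedhere
\]
\end{proof}

\subsection{Recovering the potential from the derivative}

For $Q\in Y$ and $\xi\in X_0$, let $J_Q(\xi):=w(z_*)$, where $w=K\xi+K(Qw)$. This is a continuous linear functional on $X_0$. We call $Q,Q'\in Y$ \emph{$r$-separated} if
\[
 |\phi_r*(Q-Q')(y)|\ge r^{1/4}\quad\text{for some }y\in[3r,T/4]\times\T^d.
\]
Fix a nonnegative $h_*\in C_c^\infty((T/3,T/2)\times\T^d)$ with $\|h_*\|_\cH=1$.

\begin{lemma}[Separation of derivatives]\label{lem:separation}
Let $\|Q\|_\infty,\|Q'\|_\infty\le L$. Then
\begin{equation}\label{eq:J-size}
 c\le J_Q(h_*)\le|J_Q|\le C .
\end{equation}
If $r\le c$ and $Q,Q'$ are $r$-separated, then
\begin{equation}\label{eq:J-sep}
 |\tau J_Q-\tau'J_{Q'}|\ge r^{\ell+d+2}\qquad\text{for all }\tau,\tau'\in[1,4].
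\end{equation}
\end{lemma}

\begin{proof}
Let $p_0$ be the heat kernel with pole at $z_*$, so that $Kh(z_*)=\int p_0h$. By the Feynman--Kac formula, $J_Q(h)=\int p_Qh$ for continuous $h$, with $e^{-LT}p_0\le p_Q\le e^{LT}p_0$. Moreover, $p_Q=p_0+K^*(Qp_Q)$, where $K^*$ is the backward heat convolution. The source $Qp_Q$ is integrable, and it is bounded for $t\le2T/3$. Hence
\[
 c\le p_Q\le C,\qquad \|p_Q\|_{C^{1/2}}\le C\qquad\text{on }[0,T/2]\times\T^d.
\]
Together with $|J_Q(\xi)|\le C\|\xi\|$, this proves \eqref{eq:J-size}.

Let $y$ be a point at which $Q$ and $Q'$ are separated, and set
\[
 \phi=\phi_r(\cdot-y),\qquad h_0=(\partial_t-\Delta-Q)\phi,\qquad h=(\partial_t-\Delta)\phi-\phi_r*(Q\phi).
\]
The linear equation with potential $Q$ and forcing $h_0$ has the solution $\phi$, which vanishes at $z_*$. Thus $\int p_Qh_0=0$. The same observation for $Q'$ gives
\[
 \Big|\int p_{Q'}h_0\Big|=\Big|\int p_{Q'}(Q'-Q)\phi\Big|\ge cr^{1/4}-Cr^{1/2}.
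\]
By the H\"older bounds on $p_Q$ and $p_{Q'}$, replacing $h_0$ by $h$ changes both integrals by $O(r^{1/2})$. Therefore $|\tau J_Q(h)-\tau'J_{Q'}(h)|\ge cr^{1/4}$ for small $r$. Assumption~\ref{ass:noise} gives $\|h\|_\cH\le Cr^{-\ell-d-1}$, and \eqref{eq:J-sep} follows.
\end{proof}

\subsection{Reduction to a dimension estimate}

The equation converts an approximation of the solution into an approximation of the reaction term at $z_*$. We write $\avg$ for the uniform average over a finite set.

\begin{lemma}[Extraction of the reaction term]\label{lem:extract}
Let $\Theta$ be a finite set of data $\theta=(u_0,G)$ with $\|G\|_{\Lip}\le L$, and let $\varepsilon$ be small. Suppose that an $n$-term approximation satisfies $\avg_\theta\err_R(\theta)\le\varepsilon$. Then there are a linear space $\cV$ of Borel functions on $X_0$ and elements $f_\theta\in\cV$ such that $\dim\cV\le3n\varepsilon^{-2}$ and
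\[
 \avg_\theta\E\big|\one_{\{\|\eta\|\le R\}}G(\cS_G(u_0,\eta)(z_*))-f_\theta(\eta)\big|\le C_R\,\varepsilon^{\gamma/(d+4)}.
\]
\end{lemma}

\begin{proof}
Let $r=\varepsilon^{1/(d+4)}$ and $w=(-\partial_t-\Delta)\phi_r(\cdot-z_*)$, so that $\|w\|_\infty\le Cr^{-d-3}$. The solution $u=\cS_G(u_0,\eta)$ satisfies $(\partial_t-\Delta)(u-K\eta)=G(u)$. On $\{\|\eta\|\le R\}$, estimate \eqref{eq:holder} therefore gives
\[
 \Big|G(u(z_*))-\int w\,(u-K\eta)\Big|\le C_Rr^\gamma .
\]
Take $N=\lceil\varepsilon^{-2}\rceil$ independent uniform points $y_i\in\DT$, and put
\[
 f_\theta(\eta)=\one_{\{\|\eta\|\le R\}}\Big(\frac{|\DT|}N\sum_{i=1}^Nw(y_i)\Gamma(\theta,\eta)(y_i)-\int wK\eta\Big).
\]
Averaged over $\theta$, $\eta$, and the points, the error is at most
\[
 C_R\big(r^\gamma+r^{-d-3}N^{-1/2}+r^{-d-3}\varepsilon\big)\le C_Rr^\gamma .
\]
Fix points for which this bound holds. Every $f_\theta$ lies in the span of the $nN+1$ functions $\Phi_j(\eta,y_i)$ and $\int wK\eta$, each multiplied by the indicator.
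\end{proof}

\begin{lemma}[Almost orthogonal tests]\label{lem:dimension}
Let $(Z_\theta,E_\theta)$ be a finite family of pairs of random variables, with $Z_\theta$ real, $|Z_\theta|\le A$, and $E_\theta$ complex of modulus one. Suppose that, for every $\theta$,
\[
 |\E Z_\theta E_\theta|\ge\delta,\qquad \avg_{\theta'}|\E E_\theta\overline{E_{\theta'}}|\le\nu .
\]
If every $Z_\theta$ is within $\delta/4$ of a linear space $\cV$ in the $L^1$ norm, then $\dim\cV\ge\frac\delta{4A}\nu^{-1/4}$.
\end{lemma}

\begin{proof}
We may assume that $\cV\subset L^1$ and $n=\dim\cV<\infty$. By Auerbach's lemma, $\cV$ has a basis $(f_i)$ with $\|f_i\|_{L^1}=1$ whose coordinate functionals have norm one. The event $B=\{\sum_i|f_i|\le4An/\delta\}$ satisfies $\PP(B^c)\le\delta/(4A)$. The approximant of $Z_\theta$ has $L^1$ norm at most $2A$, so
\[
 \delta\le|\E Z_\theta E_\theta|\le\frac\delta2+2A\sum_i|\E\,\one_Bf_iE_\theta| .
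\]
Schur's test for the Gram matrix of the $E_\theta$ gives $\avg_\theta|\E fE_\theta|^2\le\nu\|f\|_{L^2}^2$. Averaging the preceding inequality yields $\delta/(4A)\le n\nu^{1/2}\cdot4An/\delta$, as claimed.
\end{proof}

\section{Approximation results}\label{sec:results}

\subsection{A general upper bound}

Let $\mathcal N(\cK,\rho)$ be the size of a smallest $\rho$-net of $\cK$, with centers in $\cK$, for the maximum of the uniform norms of the two components.

\begin{proposition}\label{prop:upper}
Let $\cK$ be a set of data $(u_0,G)$ with $\|G\|_{\Lip}\le L$ and $G$ supported in a fixed bounded interval. Let $\varepsilon\le1/2$ and $\Lambda\ge1$ satisfy $\|G-G_\Lambda\|_\infty\le\varepsilon$ on $\cK$. Then there is an $n$-term approximation with error at most $C\varepsilon$, uniformly on $\cK\times X_0\times\DT$, and with
\[
 \log n\le\log\mathcal N\big(\cK,c_0/(2\Lambda)\big)+C\log^2(1/\varepsilon).
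\]
\end{proposition}

\begin{proof}
Assign each $\theta\in\cK$ to a nearest center $\theta_i$ of a smallest net. Let $I$ denote piecewise multilinear interpolation of both components at mesh comparable to $\varepsilon$. It does not increase uniform norms, and $I(\theta-\theta_i)$ is determined by $N\le C\varepsilon^{-d}$ nodal values. Put $(\widetilde u_0,\widetilde G)=\theta_i+I(\theta-\theta_i)$. This pair is within $C\varepsilon$ of $\theta=(u_0,G)$, so \eqref{eq:residual} gives
\[
 \|\cS_G(u_0,\zeta)-\cS_{\widetilde G_\Lambda}(\widetilde u_0,\zeta)\|_\infty\le C\varepsilon,\qquad\zeta\in X_0 .
\]
By Lemma~\ref{lem:holo} and Cauchy's estimates, the second solution is within $2^{-j}$ of its Taylor polynomial of degree $j$ at $\theta_i$. This polynomial has at most $(N+1)^j$ monomials in the nodal values, and its coefficients are Borel functions of $(\zeta,z)$ for each $i$. We take these coefficients as features, with $j=\lceil\log_2(1/\varepsilon)\rceil$.
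\end{proof}

\subsection{A general lower bound}

Let $s\ge1$. To a large frequency $\lambda$ we associate the scales
\begin{equation}\label{eq:scales}
\begin{gathered}
 \Lambda=\lambda^{1-\kappa/s},\qquad \mu=\lambda^{1-20\kappa},\qquad \sigma=\lambda^{-1+4\kappa},\\
 r=\lambda^{-2\kappa/(\ell+d+2)},\qquad \varepsilon_\lambda=\lambda^{-5s(d+4)/\gamma}.
\end{gathered}
\end{equation}
We realize the forcing as
\begin{equation}\label{eq:two-noises}
 \eta=\zeta+\sigma\xi,\qquad \zeta=\zeta^\perp+gh_*,\qquad \zeta^\perp=\sqrt{1-\sigma^2}\,\eta^\perp .
\end{equation}
Here $\xi$ is a copy of $\eta$, $g$ is centered normal with variance $1-\sigma^2$, and $\eta^\perp$ is the variable $\eta^0$ in \eqref{eq:split} for the single direction $h_*$. These three variables are independent. For a datum $\theta=(u_0,G)$, define
\[
 \bar u_\theta:=\cS_{G_\mu}(u_0,\zeta),\qquad Q_\theta:=G_\mu'(\bar u_\theta).
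\]
On $[0,T/3]\times\T^d$, these functions do not depend on $g$. In particular, whether $Q_\theta$ and $Q_{\theta'}$ are $r$-separated depends only on $\zeta^\perp$.

\begin{proposition}\label{prop:lower}
For all $L,R_0$ there is $R<\infty$ with the following property. Let $s\ge1$, $A\ge1$, and $0<\alpha\le\kappa$, and let $\lambda$ be sufficiently large in terms of these parameters. Let $|b|\le R_0$, and let $\Theta$ be a finite set of data such that:
\begin{enumerate}
\item every $(u_0,G)\in\Theta$ satisfies $\|G\|_{\Lip}\le L$, $\|G\|_\infty\le A$, and
\[
 \omega(G,\Lambda)\le A\lambda^{-s+2\kappa},\qquad |G*\psi_\lambda(b)|\ge\lambda^{-s-\kappa};
\]
\item with probability at least $1/\lambda$, we have $\|\zeta^\perp\|\le R_0$ and every $Q_\theta$ is $r$-separated from $Q_{\theta'}$ for all but a fraction $2^{-\lambda^\alpha}$ of the $\theta'\in\Theta$.
\end{enumerate}
Then every $n$-term approximation with $\avg_{\theta\in\Theta}\err_R(\theta)\le\varepsilon_\lambda$ has $n\ge\exp(\lambda^\alpha/10)$.
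\end{proposition}

\begin{proof}
Write $\E_\xi$ for expectation with $\zeta$ fixed. For $\theta=(u_0,G)$, put $H=G-G_\Lambda$, $J_\theta=J_{Q_\theta}$, and
\[
 U_\theta=\cS_G(u_0,\eta)(z_*),\qquad V_\theta=\cS_{G_\Lambda}(u_0,\eta)(z_*),\qquad W_\theta=\bar u_\theta(z_*)+\sigma J_\theta(\xi).
\]
Probabilities involving $\theta$ refer to the uniform measure on $\Theta$, independent of the noise. After Step~1, constants may also depend on $A$, $s$, and $R$.

\medskip
\noindent\textbf{Step 1: reaching the singular value.}
Let $\mathcal B$ be the event that the conditions in (2) hold and $|\bar u_\theta(z_*)-b|\le\sigma$. Fix $\theta$ and $\zeta^\perp$ with $\|\zeta^\perp\|\le R_0$. The function $g\mapsto\bar u_\theta(z_*)$ has derivative $J_\theta(h_*)\in[c,C]$ by \eqref{eq:J-size}, and its value at $g=0$ is bounded by \eqref{eq:holder}. Thus $|\bar u_\theta(z_*)-b|\le\sigma$ exactly on an interval of length at least $c\sigma$, contained in a bounded set that depends only on $L$ and $R_0$. We can therefore choose $R=R(L,R_0)$ so that
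\begin{equation}\label{eq:good}
 \|\zeta\|\le R-1\ \text{ on }\mathcal B,\qquad \PP(\mathcal B)\ge c\sigma/\lambda\ge3\lambda^{-2}.
\end{equation}

\medskip
\noindent\textbf{Step 2: decomposition of the reaction term.}
Let $w$ solve $w=K\xi+K(Q_\theta w)$. Since $\|G_\mu''\|_\infty\le C\mu$, applying \eqref{eq:residual} to $\bar u_\theta+\sigma w$ gives
\[
 |\cS_{G_\mu}(u_0,\eta)(z_*)-W_\theta|\le C\mu\sigma^2\|\xi\|^2 .
\]
We apply Lemma~\ref{lem:averaging} at the frequencies $\mu$ and $\Lambda$. Using $\omega(G,\mu)\le C/\mu$ and $\kappa\le1/80$, we obtain
\begin{align*}
 \|U_\theta-W_\theta\|_{L^q}&\le C_q(\mu^{-1-40\kappa}+\mu\sigma^2)\le C_q\lambda^{-1-10\kappa},\\
 \|U_\theta-V_\theta\|_{L^q}&\le C_q\lambda^{-s+2\kappa}\Lambda^{-40\kappa}\le C_q\lambda^{-s-8\kappa}.
\end{align*}
Since $\Lip G_\Lambda\le C$ and $\Lip H\le A\lambda^{1-s+2\kappa}$, it follows that
\begin{equation}\label{eq:decomposition}
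 G(U_\theta)=G_\Lambda(V_\theta)+H(W_\theta)+\mathcal R_\theta,
 \qquad \|\mathcal R_\theta\|_{L^q}\le C_q\lambda^{-s-8\kappa}.
\end{equation}
By Markov's inequality with $q=2/\kappa$, outside an event of probability at most $\lambda^{-2}$ we have
\begin{equation}\label{eq:small-remainder}
 \E_\xi|\mathcal R_\theta|\le\lambda^{-s-6\kappa}.
\end{equation}

\medskip
\noindent\textbf{Step 3: a large Fourier coefficient.}
Fix $(\theta,\zeta)$ such that $\mathcal B$ and \eqref{eq:small-remainder} hold. By \eqref{eq:J-size}, $W_\theta$ has a Gaussian density $\varpi$ with $\varpi(b)\ge c/\sigma$ and $\|\varpi'\|_\infty\le C/\sigma^2$. Also $H*\psi_\lambda=G*\psi_\lambda$, because $2\Lambda<\lambda$. Therefore
\begin{align*}
 |\E_\xi H(W_\theta)\psi_\lambda(b-W_\theta)|
 &\ge\varpi(b)|G*\psi_\lambda(b)|-C\|H\|_\infty\sigma^{-2}\lambda^{-1}\\
 &\ge\sigma^{-1}\big(c\lambda^{-s-\kappa}-C\lambda^{-s-2\kappa}\big).
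\end{align*}
By Fourier inversion, $\psi_\lambda$ is a superposition of exponentials with frequencies $\lambda\le|\tau|\le4\lambda$ and total mass $C\lambda$. Since $H$ is real, there is $\tau_\theta\in[\lambda,4\lambda]$ such that $E_\theta:=e^{i\tau_\theta W_\theta}$ satisfies
\begin{equation}\label{eq:high}
 |\E_\xi H(W_\theta)E_\theta|\ge c\lambda^{-s-5\kappa}.
\end{equation}

We next show that $G_\Lambda(V_\theta)$ contributes almost nothing at this frequency. Decompose $\xi=\xi^0+g'e$, where $g'=J_\theta(\xi)/|J_\theta|$ is standard normal, $\|e\|_\cH=1$, and $\xi^0$ is independent of $g'$. Fix $\xi^0$ and apply Lemma~\ref{lem:holo} at every real value of $g'$. With \eqref{eq:strip}, it shows that $g'\mapsto G_\Lambda(V_\theta)$ is holomorphic and bounded by $C$ in the strip $|\operatorname{Im}g'|\le y$, where $y=c/(\Lambda\sigma)\le1$. Shifting the Gaussian integral to the line $\operatorname{Im}g'=y$ gives
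\begin{equation}\label{eq:low}
 |\E_\xi G_\Lambda(V_\theta)E_\theta|\le C\exp\big(-\tau_\theta\sigma|J_\theta|y+y^2/2\big)\le C\exp(-c\lambda^{\kappa/s}).
\end{equation}
Combining \eqref{eq:decomposition}--\eqref{eq:low}, we find
\begin{equation}\label{eq:correlation}
 |\E_\xi G(U_\theta)E_\theta|\ge\delta:=\lambda^{-s-1}.
\end{equation}

\medskip
\noindent\textbf{Step 4: the dimension count.}
Take $\cV$ and $f_\theta$ from Lemma~\ref{lem:extract} with $\varepsilon=\varepsilon_\lambda$. The mean error there is at most $C\lambda^{-5s}$. By Markov's inequality, outside an event of probability at most $C\lambda^{-5s}/\delta\le\lambda^{-2}$ we have
\begin{equation}\label{eq:close}
 \E_\xi\big|\one_{\{\|\eta\|\le R\}}G(U_\theta)-f_\theta(\eta)\big|\le\delta/8 .
\end{equation}
By \eqref{eq:good} and Fubini's theorem, we can fix $(\zeta^\perp,g)$ and a set $\Theta'\subset\Theta$ with $|\Theta'|\ge\lambda^{-2}|\Theta|$ on which $\mathcal B$, \eqref{eq:small-remainder}, and \eqref{eq:close} all hold. For this $\zeta$, the inequality $\|\eta\|>R$ forces $\|\xi\|>1/\sigma$, which has probability at most $Ce^{-c/\sigma^2}$. Hence, as functions of $\xi$, the variables $Z_\theta=G(U_\theta)$, $\theta\in\Theta'$, lie within $\delta/4$ in $L^1$ of a space of dimension at most $3n\varepsilon_\lambda^{-2}$.

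If $Q_\theta$ and $Q_{\theta'}$ are $r$-separated, then \eqref{eq:J-sep} and \eqref{eq:scales} give
\[
 |\E_\xi E_\theta\overline{E_{\theta'}}|
 =\exp\Big(-\frac{\sigma^2}2|\tau_\theta J_\theta-\tau_{\theta'}J_{\theta'}|^2\Big)\le\exp(-\lambda^{4\kappa}/2).
\]
By hypothesis (2) and \eqref{eq:correlation}, Lemma~\ref{lem:dimension} applies on $\Theta'$ with
\[
 \nu=\lambda^22^{-\lambda^\alpha}+\exp(-\lambda^{4\kappa}/2)\le2\lambda^22^{-\lambda^\alpha}.
\]
It gives $n\ge\lambda^{-C}2^{\lambda^\alpha/4}\ge\exp(\lambda^\alpha/10)$ for large $\lambda$.
\end{proof}

\subsection{A fixed nonlinearity}

Here and below, $c_*>0$ denotes a constant depending only on $d$, $\gamma$, and $\ell$. We call $F$ \emph{piecewise smooth} if it has finitely many breakpoints and is $C^\infty$ on each of the closed intervals they determine.

\begin{theorem}[Feature complexity of a fixed equation]\label{thm:main}
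Let $d\ge2$ and let Assumption~\ref{ass:noise} hold. Let $F$ be globally Lipschitz and not affine on $[-M,M]$, and put $\cK_F=\cG_0\times\{F\}$. Then
\[
 \frac{c_*}{s(F)}\le\ee(\cK_F)\le\frac d{s(F)} .
\]
In particular, $\ee(\cK_F)=0$ if and only if $F\in C^\infty(\R)$. If $F$ is piecewise smooth but not smooth, there is $R<\infty$ such that
\begin{equation}\label{eq:all-scales}
 n_R(\cK_F,\varepsilon)\ge\exp\big(\varepsilon^{-c_*/s(F)}\big)\qquad\text{for all sufficiently small }\varepsilon .
\end{equation}
\end{theorem}

\begin{proof}
For $R_1\ge1$, the truncation $G=\chi(\cdot/R_1)F$ satisfies $\|G\|_{\Lip}\le L$, with $L$ independent of $R_1$. Given $R$, estimate \eqref{eq:holder} shows that $\cS_G=\cS_F$ on $\cG_0\times\{\|\zeta\|\le R\}$ once $R_1$ is large.

\medskip
\noindent\textbf{Step 1: the upper bound.}
For $s'<s(F)$ we have $\|G-G_\Lambda\|_\infty\le C\Lambda^{-s'}$. Moreover, $\log\mathcal N(\cG_0\times\{G\},\rho)\le C\rho^{-d}$ by \cite{KT}. Proposition~\ref{prop:upper} with $\Lambda=C\varepsilon^{-1/s'}$ gives $\log n_R(\cK_F,\varepsilon)\le C\varepsilon^{-d/s'}$, with $C$ depending on $R$, $F$, and $s'$. Now let $s'\uparrow s(F)$.

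\medskip
\noindent\textbf{Step 2: singular frequencies.}
Suppose that $s=s(F)<\infty$. Then $F*\psi_\lambda$ is not locally uniformly $O(\lambda^{-s-\kappa})$. Hence there is $R_0$ such that, for an unbounded set of frequencies $\lambda$,
\begin{equation}\label{eq:singular}
 |F*\psi_\lambda(b)|\ge2\lambda^{-s-\kappa}\qquad\text{for some }b=b_\lambda\in[-R_0,R_0].
\end{equation}
If $F$ is piecewise smooth, this holds for every large $\lambda$. Indeed, $s$ is then the lowest order of a derivative with a jump, say at $b_0$. Thus $F(x)$ is the sum of a polynomial, a term $a(x-b_0)_+^s$ with $a\ne0$, and $O(|x-b_0|^{s+1})$. Since $\psi$ annihilates polynomials,
\[
 F*\psi_\lambda(b_0+y/\lambda)=a\lambda^{-s}(x_+^s*\psi)(y)+O(\lambda^{-s-1}).
\]
The function $x_+^s*\psi$ is not identically zero, because its derivative of order $s+1$ is $s!\,\psi$.

Increase $R_0$ so that $\Omega_0=\{\|\eta^\perp\|\le R_0\}$ has probability at least $1/2$. Take $R=R(L,R_0)$ from Proposition~\ref{prop:lower}, and then take $R_1>R_0+M+1$ as at the start of the proof. The difference $(F-G)*\psi_\lambda(b)$ decays faster than any power of $\lambda$. Also $\omega(G,\Lambda)\le C\Lambda^{-s+\kappa}\le C\lambda^{-s+2\kappa}$. Thus $G$ satisfies hypothesis (1) of Proposition~\ref{prop:lower}, with a fixed $A$, for all large $\lambda$ as in \eqref{eq:singular}.

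\medskip
\noindent\textbf{Step 3: the initial conditions.}
Put $\rho=r^{1/8}$, with $r$ as in \eqref{eq:scales}. Choose $m\ge c\rho^{-d}$ points $x_j\in\T^d$ at mutual distance at least $4\rho$. Choose $\rho^{-1}$-Lipschitz functions $0\le\vartheta_j\le1$ that equal one on $B(x_j,\rho)$ and vanish outside $B(x_j,2\rho)$. For a level $v$ in a fixed compact subset of $(-M,M)$, the functions
\[
 u_0^\theta=v+L_0\rho\sum_{j=1}^m\theta_j\vartheta_j,\qquad\theta\in\{0,1\}^m,
\]
belong to $\cG_0$ when $\lambda$ is large. We identify $\theta$ with the datum $(u_0^\theta,G)$.

Let $X^v=\cS_{G_\mu}(v,\zeta^\perp)$ be the solution with constant initial value $v$. Put $y_j=(3r,x_j)$ and
\[
 f_j(v):=\phi_r*G_\mu'(X^v)(y_j).
\]
Then $|f_j|\le C$. Up to time $T/3$, the difference $w=\bar u_\theta-X^{v+L_0\rho\theta_j}$ satisfies $|w|\le S(\cdot)|w(0)|+CK|w|$, and hence $|w(t)|\le e^{Ct}S(t)|w(0)|$. Since $w(0)$ vanishes on $B(x_j,\rho)$, we have $|w|\le Ce^{-c\rho^2/r}$ on $B(y_j,r)$. Therefore
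\begin{equation}\label{eq:local}
 \phi_r*Q_\theta(y_j)=f_j(v+L_0\rho\theta_j)+O\big(\mu e^{-c\rho^2/r}\big),
\end{equation}
and the error decays faster than any power of $\lambda$.

\medskip
\noindent\textbf{Step 4: the choice of level.}
Since $F$ is not affine on $(-M,M)$, there is $\Xi\in C_c^\infty(-M,M)$ with $\int\Xi''F=1$. Uniformly on $\Omega_0$, for $|v|\le M$ and $t\le4r$, we have
\[
 X^v=v+O(r^\gamma),\qquad \partial_vX^v=1+O(r).
\]
The first estimate follows from \eqref{eq:holder}, and the second from $\partial_vX^v=1+K(G_\mu'(X^v)\partial_vX^v)$. Integration by parts gives, at every such point,
\[
 \int\Xi'(v)G_\mu'(X^v)\,dv=-\int\Xi''(v)G_\mu(X^v)\,dv+O(r)=-1+o(1).
\]
Thus $\int\Xi'f_j=-1+o(1)$ uniformly in $j$ on $\Omega_0$, and
\[
 \int\Xi(v)\big[f_j(v+L_0\rho)-f_j(v)\big]\,dv=-L_0\rho\int\Xi'f_j+O(\rho^2)\ge\frac{L_0\rho}2 .
\]
Averaging over $j$ and $\Omega_0$, we find a deterministic $v\in\operatorname{supp}\Xi$ with
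\[
 \E\Big[\one_{\Omega_0}\avg_j|f_j(v+L_0\rho)-f_j(v)|\Big]\ge c\rho ,
\]
where $c$ now also depends on $F$. Fix this $v$, and let
\[
 \mathcal I=\{j:|f_j(v+L_0\rho)-f_j(v)|\ge2\rho^2\}.
\]
Since the $f_j$ are bounded, $\E[\one_{\Omega_0}|\mathcal I|/m]\ge c\rho$. Hence, with probability at least $c\rho\ge1/\lambda$, the event $\Omega_0$ occurs and
\[
 |\mathcal I|\ge c\rho m\ge c\rho^{1-d}\ge r^{-1/9}.
\]
Here we used $d\ge2$.

If $\theta_j\ne\theta_j'$ for some $j\in\mathcal I$, then \eqref{eq:local} and $\rho^2=r^{1/4}$ show that $Q_\theta$ and $Q_{\theta'}$ are $r$-separated. For each $\theta$, the remaining $\theta'$ form a fraction $2^{-|\mathcal I|}$. Hypothesis (2) therefore holds with $\alpha=2\kappa/(9(\ell+d+2))$. Proposition~\ref{prop:lower} gives
\[
 \log n_R(\cK_F,\varepsilon_\lambda)\ge\tfrac1{10}\lambda^\alpha=\tfrac1{10}\,\varepsilon_\lambda^{-\alpha\gamma/(5s(d+4))}
\]
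for all large $\lambda$ satisfying \eqref{eq:singular}. Both lower bounds follow for any $c_*<\alpha\gamma/(5(d+4))$.
\end{proof}

\begin{remark}
Neither nondegeneracy condition can be dropped. If $\eta$ takes values in a finite-dimensional space, a net of the noise ball gives $n_R\le C\varepsilon^{-C}$. If $F$ is affine on a neighborhood of $[-M,M]$, then for $\|\eta\|\le R$ the equation is linear up to some time $t_R>0$. Afterwards the solution depends on $u_0$ only through $S(t_R)u_0$. The set $S(t_R)\cG_0$ has polylogarithmic entropy, so $\ee(\cK_F)=0$.
\end{remark}

\subsection{An unknown nonlinearity}

For an integer $k\ge1$, let $\cF_k$ be the set of $F\in C^k(\R)$ with $\|F^{(j)}\|_\infty\le1$ for $0\le j\le k$.

\begin{theorem}[Feature complexity of a class of equations]\label{thm:unknown}
Let Assumption~\ref{ass:noise} hold, fix $u_0\in\cG_0$, and put $\cK_k=\{u_0\}\times\cF_k$. There is $R<\infty$ such that
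\[
 n_R(\cK_k,\varepsilon)\ge\exp\big(\varepsilon^{-c_*/k^2}\big)\qquad\text{for all sufficiently small }\varepsilon .
\]
Moreover, $c_*/k^2\le\ee(\cK_k)\le1/k^2$.
\end{theorem}

\begin{proof}
For the upper bound, truncate the nonlinearities as in the preceding proof. The resulting class is bounded in $C^k$ and has a fixed compact support, so its entropy at scale $\rho$ is at most $C\rho^{-1/k}$ by \cite{KT}. Proposition~\ref{prop:upper} with $\Lambda=C\varepsilon^{-1/k}$ gives $\log n_R\le C\varepsilon^{-1/k^2}$.

For the lower bound, let $s=k+3/2$, $\rho=r^{\gamma/s}$, $m=\lfloor1/(5\rho)\rfloor$, and $v_j=3+5j\rho$. Constants may now depend on $k$. For $\theta\in\{0,1\}^m$, define
\[
 G^\theta(v)=c_k\Big(\chi(v)|v|^s+\rho^s\sum_{j=1}^m\theta_j\,\chi\Big(\frac{v-v_j}\rho\Big)\Big).
\]
These functions are uniformly bounded in $C^s$, and they belong to $\cF_k$ if $c_k$ is small. Away from the origin, the Fourier transform of $|v|^s$ is a nonzero multiple of $|\tau|^{-1-s}$. Since $\widehat\psi\ge0$, it follows that $|G^\theta*\psi_\lambda(0)|\ge c\lambda^{-s}$ for all large $\lambda$. Hypothesis (1) of Proposition~\ref{prop:lower} thus holds with $b=0$.

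We have $\|\bar u_\theta-K\zeta\|_\infty\le B$, with $B$ independent of $\lambda$ and $\theta$. By Assumption~\ref{ass:noise}, the values of $Kh$, $h\in\cH$, at $(T/8,0)$ and $(T/4,0)$ can be prescribed arbitrarily. The values of $K\eta^\perp$ at these points have the same law as those of $K\eta$, so they form a nondegenerate Gaussian vector. For large $R_0$, the event
\[
 \|\eta^\perp\|\le R_0,\qquad K\eta^\perp(T/8,0)<-2B,\qquad K\eta^\perp(T/4,0)>2B+10
\]
therefore has a positive probability independent of $\lambda$. On this event, $t\mapsto\bar u_\theta(t,0)$ takes every value in $[0,5]$ on $[T/8,T/4]$, for every $\theta$.

Suppose that $\theta_j\ne\theta'_j$. Fix $a\in(1,2)$ with $\chi'(a)\ne0$, and choose a point $y$ on this time segment with $\bar u_\theta(y)=v_j+a\rho$. At this value, the derivatives of $G^\theta$ and $G^{\theta'}$ differ by at least $c\rho^{s-1}$. Their second derivatives are uniformly bounded, and $\|\bar u_\theta-\bar u_{\theta'}\|_\infty\le C\rho^s$ by \eqref{eq:residual}. Together with \eqref{eq:holder} for the forcing $\zeta^\perp$, this gives
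\[
 |\phi_r*(Q_\theta-Q_{\theta'})(y)|\ge c\rho^{s-1}-C(\rho^s+\mu^{-1}+r^\gamma)\ge r^\gamma\ge r^{1/4}.
\]
Thus all distinct pairs are $r$-separated. Hypothesis (2) holds with $\lambda^\alpha=\rho^{-1/2}\le m$, that is, with $\alpha=\kappa\gamma/(s(\ell+d+2))$. Proposition~\ref{prop:lower} gives $\log n_R(\cK_k,\varepsilon_\lambda)\ge\lambda^\alpha/10$ for every large $\lambda$. Since $s\le5k/2$, the theorem follows after decreasing $c_*$ if necessary.
\end{proof}

\begin{remark}[Random features]\label{rem:random}
Both lower bounds were proved for the error averaged over a fixed finite set of data. They therefore persist when $a_j$ and $\Phi_j$ depend on a random seed that is independent of $\eta$ and whose law does not depend on the datum, with the error averaged over the seed. Indeed, Fubini's theorem gives one value of the seed for which the averaged error is at most $\varepsilon$.
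\end{remark}

\section{Applications to operator learning}\label{sec:applications}

\subsection{Deep networks and late mixing of the inputs}

We first record that joint processing of $u_0$ and $\eta$ avoids the lower bound. The proof is the Picard emulation of \cite{FTO,Schaeffer}, applied to rough forcing.

\begin{proposition}\label{prop:deep}
Let $F$ be globally Lipschitz and let $\varepsilon$ be small. There is a ReLU branch--trunk network $\Gamma$, acting on finitely many linear measurements of $(u_0,\eta)$, with depth $O(\log(1/\varepsilon))$ and at most $\varepsilon^{-C}$ parameters, such that
\[
 \sup_{u_0\in\cG_0}\|\cS_F(u_0,\eta)-\Gamma(u_0,\eta)\|_\infty\le C\varepsilon(1+\|\eta\|)^2 .
\]
\end{proposition}

\begin{proof}
Let $L=1+\|F\|_{\Lip}$. Let $I$ denote continuous piecewise affine interpolation on the standard triangulation of a grid of mesh comparable to $\varepsilon^{1/\gamma}$, on $\DT$ or on $\T^d$. Let $F^\#$ be the piecewise linear interpolant of $F$ on $[-1/\varepsilon,1/\varepsilon]$ with mesh comparable to $\varepsilon$, extended by constants. Then $|F(v)-F^\#(v)|\le C\varepsilon(1+v^2)$. Define
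\[
 \mathcal Tw=I\big(S(\cdot)Iu_0+K\eta+KI(F^\#(w))\big).
\]
In the norm $\sup_te^{-8Lt}\|w(t)\|_\infty$, the operators $I$ and $K$ have norms at most $2$ and $1/(8L)$. Thus $\mathcal T$ is a contraction with constant $1/2$. By \eqref{eq:holder}, $u=\cS_F(u_0,\eta)$ satisfies $\|\mathcal Tu-u\|_\infty\le C\varepsilon(1+\|\eta\|)^2$. The iterate $\Gamma=\mathcal T^j0$ with $j=\lceil\log_2(1/\varepsilon)\rceil$ therefore has the stated error.

The measurements are the nodal values of $u_0$ and $K\eta$. Each iteration applies a linear map and evaluates $F^\#$ at the nodes, which takes one ReLU layer of polynomial size. The trunk functions are the nodal hat functions. Each is a maximum of minima of a bounded number of affine functions, and hence a ReLU network of bounded size.
\end{proof}

In contrast, a single nonlinear layer cannot combine the two inputs efficiently, however they are preprocessed.

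\begin{corollary}[One mixing layer]\label{cor:mixing}
Let $F$ be as in \eqref{eq:all-scales}, and let $W\ge1$. Consider Borel approximations
\[
 \Gamma(u_0,\eta)(z)=\sum_{j=1}^nP_j\big(A_j(u_0,z),\eta,z\big),
\]
where $A_j$ takes values in $[-W,W]^m$ and $P_j$ is $W$-Lipschitz in its first argument for the maximum norm. If $\varepsilon$ is small and $\sup_{u_0\in\cG_0}\E\|\cS_F(u_0,\eta)-\Gamma(u_0,\eta)\|_{L^1(\DT)}\le\varepsilon$, then
\[
 m\log(nW/\varepsilon)\ge c\,\varepsilon^{-c_*/s(F)} .
\]
\end{corollary}

\begin{proof}
Round each $A_j$ to a grid of mesh $\varepsilon/(nW|\DT|)$. This adds at most $\varepsilon$ to the error. Summing over the grid values gives an approximation as in Definition~\ref{def:complexity} with at most $n(CnW^2/\varepsilon)^m$ terms. Apply \eqref{eq:all-scales} at accuracy $2\varepsilon$.
\end{proof}

The case $m=1$ covers branch networks with one hidden layer and a Lipschitz activation. It also covers expansions in Lipschitz radial kernels of the joint input. For these models, either the number of terms or the size of the weights must be exponential.

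\subsection{Learning from samples}

Fix $u_0\in\cG_0$ and let $F\in\cF_k$ be unknown. The training data are the exact pairs $(\eta_i,\cS_F(u_0,\eta_i))$, $1\le i\le n$, where $\eta_1,\ldots,\eta_n$ and the test input $\eta$ are independent and identically distributed. A \emph{kernel estimator} has the form
\[
 \widehat\cS(\eta)(z)=\sum_{i=1}^na_i(z)\,\mathsf k(\eta,\eta_i).
\]
The Borel kernel $\mathsf k$ is arbitrary but does not depend on the training outputs. The coefficients $a_i$ may be any measurable functions of the training data.

\begin{corollary}[Exponential gap in sample size]\label{cor:samples}
For small $\varepsilon$, a kernel estimator with
\[
 \sup_{F\in\cF_k}\E\|\cS_F(u_0,\eta)-\widehat\cS(\eta)\|_{L^1(\DT)}\le\varepsilon
\]
requires $n\ge\exp(\varepsilon^{-c_*/k^2})$ samples. There is a nonlinear estimator with
\[
 \sup_{F\in\cF_k}\E\|\cS_F(u_0,\eta)-\widehat\cS(\eta)\|_\infty\le\frac{4T}{n+1}.
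\]
\end{corollary}

\begin{proof}
The first assertion follows from Theorem~\ref{thm:unknown} and Remark~\ref{rem:random}, with seed $(\eta_1,\ldots,\eta_n)$.

For the second, write $u_i=\cS_F(u_0,\eta_i)$. The identity $F(u_i)=(\partial_t-\Delta)(u_i-K\eta_i)$ determines $F$ on the range of $u_i$. Each range is a compact interval containing $u_0(0)$, so their union is a compact interval. Let $\widehat F$ agree with $F$ there and be extended by constants, and set $\widehat\cS=\cS_{\widehat F}(u_0,\cdot)$. By uniqueness, the prediction is exact unless the test solution leaves this interval. In that case it has strictly the largest maximum or strictly the smallest minimum among $n+1$ exchangeable solutions, which has probability at most $2/(n+1)$. The error never exceeds $2T$, because $|F|,|\widehat F|\le1$.
\end{proof}

\end{document}
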